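\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\title{Balance Without Prediction:\\ The Exchange Rate Between Sensitive Information and Yield}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether an institution can select a cohort that is balanced across sensitive groups without ever knowing enough to predict who belongs to which group. For groups that are linearly separable in $d$ features, we determine the answer up to polylogarithmic factors. It depends on the \emph{yield} $\tau$, the fraction of the population that is selected: the number of bits about the sensitive attribute that the institution must acquire is $\widetilde\Theta(d/\log(1/\tau))$. Our upper bound holds for every feature distribution and depends only polylogarithmically on the margin. For any $m\le d$, our learner asks $\Ot(m^2)$ individuals about their membership, acquires $\Ot(m)$ bits, and outputs a balanced proxy with near-optimal disclosure and yield $\exp(-\Ot(d/m))$. The number of labels can thus be far below the VC dimension, and for Gaussian features no classifier computed from the learner's entire state has non-vanishing advantage. Conversely, for Gaussian features, every balancing filter with constant yield contains a linear predictor that can be extracted without labels. Finally, the savings disappear if the cohort must be free of within-group distortion, or if one of three groups lies between the other two.
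\end{abstract}

\section{Introduction}

A college that may not consider race can still want a racially diverse class, and a data curator who may not record sex can still want equally many men and women. Deng, Diana, Kearns and Roth \cite{ddkr} proposed to do such selection through a \emph{disclosure-controlled proxy}. This is a function of the non-sensitive features whose value says little about any one person's group, but which can be used to filter the population into a balanced cohort. Their main conceptual claim is that balance is a property of the cohort as a whole, so it need not require a good predictor of the sensitive attribute. They want to avoid building such a predictor at all, since it could be put to other uses.

Their definition, however, constrains only the \emph{output} of the proxy. A college can satisfy it by training an accurate race classifier and randomizing the result. Sample bounds based on uniform convergence do not help, since they ask for enough labels to learn the model class. This leaves the motivating question open:
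\begin{center}
\emph{How much must an institution know about a sensitive attribute in order to balance it?}
\end{center}

We answer this question for linear models. We charge the learner for all the information $a$ that it acquires about the attribute, whether or not that information is visible in the proxy. Let $\tau$ be the yield and let $d$ be the number of features. For a fixed number of groups, fixed base rates and fixed accuracy, our results are as follows.
\begin{enumerate}
\item \textbf{Balance does not require prediction.} If each group is linearly separable from the rest, then under \emph{every} feature distribution we can balance with
\[
a\cdot\log(1/\tau)=\Ot(d),
\]
at any point on this curve, using $\Ot(a^2)$ labels (Theorem~\ref{thm:main}). Already for Gaussian features, prediction requires $a=\Omega(d)$.
\item \textbf{This exchange rate is optimal.} For Gaussian features, balance requires $(a+1)\log(1/\tau)=\Omega(d)$. Moreover, anyone who holds a balancing filter can extract from it a direction whose squared correlation with the true one is $\Omega(1/\log(1/\tau))$ (Theorem~\ref{thm:rate}).
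\item \textbf{Distortion is necessary for the savings.} Deng et al.\ suggest that within-group distortion may be unavoidable. We show that an undistorted balanced cohort requires $a+\log(1/\tau)=\Omega(d)$. So does balancing three groups that are ordered along a line (Theorem~\ref{thm:sum}).
\end{enumerate}

The first result is our main contribution. Our learner never estimates the separating hyperplane. It finds a few members of a group and replaces them by a widely spread distribution over other tuples of individuals \emph{with the same feature sum}. We call this blending. Whatever the hyperplane is, blending preserves the total signed distance to it. If the blend contains many non-members, then discarding them raises the average distance by a constant factor. This can happen only logarithmically many times. The difficulty is that, for a general distribution, the distance may be carried by a few exceptional individuals, and we must neither lose them nor memorize them.

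\subsection{Related Work}
Besides \cite{ddkr}, work on fairness with missing attributes has used multiaccurate proxies \cite{diana}, several weak proxies \cite{zhu}, and locally privatized attributes \cite{mozannar}. These papers do not determine how much information about the \emph{rule} relating features to groups is needed.

Goldman, Kearns and Schapire \cite{gks} asked whether weak learning needs fewer examples than strong learning. We study a high-precision form of that question. The closest technical work is by Alman, Patel and Servedio \cite{aps}. Under any distribution, they find a region of mass $2^{-\Ot(\sqrt d)}$ on which an unknown halfspace is nearly constant. Their method does not control which label the region has, and it uses $2^{\Ot(\sqrt d)}$ labeled examples. Patel and Vempala \cite{pv} learn intersections of halfspaces in comparable time, with a logarithmic dependence on the margin in the exponent. Both papers concern running time. To our knowledge, no earlier distribution-free result finds a nearly pure region of a prescribed label and mass $e^{-o(d)}$ from $o(d)$ labels.

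Several of our ingredients have precedents. Averaging examples underlies SMOTE \cite{smote} and mixup \cite{mixup}, though our cohort consists of real individuals. Alternating selection with moment matching is the cross-entropy method \cite{rubinstein}. The proof of Lemma~\ref{lem:count} is the spreadness argument used for sunflowers and for lifting theorems \cite{er,alwz,gpw}. Our lower bounds are close relatives of the Gap-Hamming bounds of Chakrabarti and Regev \cite{cr} and Hadar, Liu, Polyanskiy and Shayevitz \cite{hlps}. In particular, the anti-concentration phenomenon behind Theorem~\ref{thm:sum} is due to \cite{cr}. We give short proofs of the forms that we need.

\subsection{Limitations and Discussion}
\begin{itemize}
\item \textbf{Large savings require a small yield.} This is forced by Theorem~\ref{thm:rate}. If the yield is at least $1/\mathrm{poly}(d)$, balancing can save at most a factor $O(\log d)$ over prediction. For applicant pools of realistic size, our results are therefore mainly a warning about what a balancing filter contains.
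\item \textbf{The learner is adaptive and is not computationally efficient.} It knows the feature distribution, it chooses whom to ask, and it searches over exponentially many tuples. Our results concern information and labels.
\item \textbf{The information bound is tight, but the number of questions may not be.} Our learner receives $\Ot(m)$ answers of ``yes'' among $\Ot(m^2)$ questions. We do not know whether $\Ot(m)$ questions suffice.
\item \textbf{The groups must be separable.} We allow arbitrary labels only in a band around the boundary. Some structural assumption is needed, by Theorem~\ref{thm:sum}.
\end{itemize}

\section{Model and Preliminaries}
An individual is a pair $(x,z)$ with features $x\in\R^d$ and group $z\in[K]$. We write $\mu$ for the distribution of $x$, $r_k=\Pr[z=k]$ for the base rates, and $U=(1/K,\dots,1/K)$. Unlabeled data is unlimited in \cite{ddkr}, and we take $\mu$ and the base rates to be known. For example, $\mu$ may be uniform over an applicant pool. Logarithms are natural.

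\begin{definition}[Filter and Yield]
A \emph{filter} is a randomized map $g:\R^d\to\{0,1\}$. Its \emph{yield} is $\tau=\Pr[g(x)=1]$, and its \emph{cohort} $\nu$ is the law of $x$ given $g(x)=1$.
\end{definition}
Note that $\nu\le\mu/\tau$, so $\KL(\nu\|\mu)\le\log(1/\tau)$. Conversely, every distribution $\nu\le\mu/\tau$ is the cohort of a filter with yield $\tau$.

\begin{definition}[$(\alpha,\beta)$ Proxy \cite{ddkr}]
A map $g$ with finite range is an \emph{$(\alpha,\beta)$ proxy} if $|\Pr[z=k\mid g(x)=i]-r_k|\le\alpha$ for all $i$ and $k$, and some mixture of the laws of $z$ given $g(x)=i$ is within Euclidean distance $\beta$ of $U$.
\end{definition}
Let $\alpha^*=\max_k|r_k-1/K|$. Every $(\alpha,\beta)$ proxy has $\alpha\ge\alpha^*-\beta$.

A learner may repeatedly choose a filter, draw a fresh individual from its cohort, and ask whether that individual belongs to a specified group. Its \emph{state} $\Pi$ consists of everything it has seen or computed.

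\begin{definition}[Information Cost]
A learner has \emph{information cost} at most $a$ if, once its coins and its supply of unlabeled individuals are fixed, at most $e^a$ sequences of answers can occur.
\end{definition}
If $\mu$ is fixed and the rule assigning groups is random, then the mutual information between the rule and $\Pi$ is at most $a$. A learner that asks at most $q$ questions and receives at most $P$ answers of ``yes'' has information cost at most $P\log(q+1)$.

\begin{definition}[Separable Group]
Group $k$ is \emph{$(\gamma,\kappa)$-separable} if there is a function $M(x)=\langle w,x\rangle-\theta$ with $\|w\|=1$ and $|\theta|\le1$ such that
\begin{enumerate}
\item $z=k$ whenever $M(x)>\kappa$, and $z\ne k$ whenever $M(x)<-\kappa$; and
\item $\Pr[\,\|x\|\le1\text{ and }M(x)\ge\gamma\,]\ge r_k/2$.
\end{enumerate}
\end{definition}
The second condition asks only that half of the group have margin $\gamma$. Our bounds are polylogarithmic in $1/\gamma$.

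We will use three standard facts. For a measure or multiset $\lambda$ on a finite set, write $\lambda(f)=\sum_u\lambda(u)f(u)$ and $|\lambda|=\lambda(1)$. A \emph{Poisson sample} $Z$ with intensity $\iota$ has independent multiplicities $Z(u)\sim\mathrm{Poisson}(\iota(u))$.

\begin{fact}[Mecke's Formula \cite{lp}]\label{f:mecke}
For $f\ge0$, $\E[Z(u)f(Z)]=\iota(u)\,\E[f(Z+u)]$. For a symmetric family $\mathcal F$ of ordered $m$-tuples, the expected number of $m$-element subsets of $Z$ that belong to $\mathcal F$ is $\frac1{m!}\sum_{(u_1,\dots,u_m)\in\mathcal F}\prod_i\iota(u_i)$.
\end{fact}

\begin{fact}[Talagrand's Inequality \cite{talagrand}]\label{f:tal}
For any law $\nu$ on $\R^d$ there is a pair $(G,u)$ with $G\sim N(0,I)$, $G+u\sim\nu$ and $\E\|u\|^2\le2\KL(\nu\|N(0,I))$.
\end{fact}

\begin{fact}[Fisher Information \cite{stam}]\label{f:fisher}
Let $x$ have finite variance and finite differential entropy $h(x)$. Let $y=x+\sqrt t\,G$ for an independent $G\sim N(0,I)$, and let $F$ be the Fisher information matrix of $y$. Then $F\preceq I/t$ and $\frac t2\tr F\le h(y)-h(x)$. For a unit vector $w$, the Fisher information of $\langle w,y\rangle$ is at most $w^\top Fw$.
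\end{fact}
The trace bound follows from de Bruijn's identity, because Fisher information decreases as noise is added.

\section{Computing Sampling Weights from a Few Members (Blending)}\label{sec:blend}
Until Theorem~\ref{thm:main} we consider a single group with base rate $r$. We seek a cohort whose \emph{purity}, the fraction of it that lies in the group, is at least $1-\epsilon$. Fix $\epsilon,\gamma\in(0,1)$ and an integer $1\le m\le d$, and assume that the group is $(\gamma,\kappa)$-separable with $\kappa=\epsilon\gamma/500$. Set
\[
T=1+\lceil\epsilon^{-1}\log(600/\gamma)\rceil,\qquad J=10^5\,T^3L,\qquad N=9JLTm,
\]
where $L$ is the least positive integer for which $2^L\ge TN$. The notation $\Ot$ hides polynomial factors in $1/\epsilon$ and $\log(2d/(\gamma r))$. Thus $T,L,J=\Ot(1)$ and $N,2^L=\Ot(m)$.

We first discretize. Discard all individuals outside the unit ball, and round the coordinates of the others toward zero to multiples of $1/\lceil\sqrt d/\kappa\rceil$. This moves each point by at most $\kappa$. A \emph{cell} is a grid point $x$ that receives positive mass $\mu(x)$. Let $p(x)$ be the unknown fraction of the cell that belongs to the group, and define the unknown \emph{score} $S(x)=M(x)+2\kappa$. The score is affine, and separability gives
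\begin{equation}\label{eq:score}
S\le3,\qquad p(x)>0\Rightarrow S(x)\ge0,\qquad S(x)>4\kappa\Rightarrow p(x)=1,\qquad \mu\{S\ge\gamma\}\ge r/2 .
\end{equation}

\begin{definition}[Atom]
An \emph{atom} is a pair $u=(x,c)$, where $x$ is a cell and $c\in\{1,\frac12,\dots,2^{-LT}\}$ is a \emph{weight}. Its \emph{moment} is $(cx,c)\in\R^{d+1}$. The moment of a tuple of atoms is the sum of their moments. For a measure $\lambda$ on atoms, let $\lambda^+(x,c)=p(x)\lambda(x,c)$.
\end{definition}
Tuples with the same moment have the same total weight $\sum c_i$ and the same total score $\sum c_iS(x_i)$. An $m$-tuple has one of at most $V=(3m2^{LT}\lceil\sqrt d/\kappa\rceil)^{d+1}$ moments. Put
\[
B=2^LV^{1/m},\qquad\text{so that}\qquad\log B=\Ot(d/m).
\]

\begin{definition}[Blend]
Fix a finite measure $\lambda$ on atoms. A \emph{blend} of a nonempty tuple is a random tuple that always has the same length and the same moment, and whose \emph{intensity} (the expected multiplicity of each atom) is at most $B\lambda$. A tuple is \emph{rigid} if none of its nonempty subtuples has a blend.
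\end{definition}
Blends are defined without reference to the sensitive attribute. The next lemma shows that they are plentiful for every $\lambda$.

\begin{lemma}[Rigid Tuples Are Rare]\label{lem:count}
Let $\Lambda_j(v)$ be the sum of $\prod_i\lambda(u_i)$ over all rigid ordered $j$-tuples with moment $v$. Then $\Lambda_j(v)\le j!\,B^{-j}$.
\end{lemma}
\begin{proof}
We use induction on $j$. The case $j=0$ is trivial. Suppose that $j\ge1$ and $\Lambda_j(v)>0$. Draw a rigid $j$-tuple with moment $v$, with probability proportional to $\prod_i\lambda(u_i)$. If this random tuple had intensity at most $B\lambda$, it would be a blend of each of its outcomes, which is impossible. So some atom $u$ appears in some position with probability greater than $B\lambda(u)/j$, and in particular $\lambda(u)>0$. Deleting that position leaves a rigid tuple whose moment $v'$ is $v$ minus the moment of $u$. Hence
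\[
\frac{B\lambda(u)}j<\frac{\lambda(u)\Lambda_{j-1}(v')}{\Lambda_j(v)},
\]
and the claim follows.
\end{proof}

Given a multiset $Z$ of atoms, we use a fixed deterministic rule to remove tuples that have blends until the remainder is rigid. We call the removed tuples \emph{absorbed}, and we write $Z^{\rm abs}$ for their union.

\begin{lemma}[Almost Everything Is Absorbed]\label{lem:left}
If $Z$ is a Poisson sample with intensity at most $2^L\lambda$, then $\E|Z|-\E|Z^{\rm abs}|\le m$.
\end{lemma}
\begin{proof}
By Fact~\ref{f:mecke} and Lemma~\ref{lem:count}, the expected number of rigid $m$-element subsets of $Z$ is at most $2^{Lm}VB^{-m}=1$. A remainder of size $\ell$ contains $\binom\ell m\ge\ell-m+1$ such subsets. So $\E\ell\le m$.
\end{proof}

\section{Learning an $(\alpha,\beta)$ Proxy}

\subsection{One Round of Selection and Blending}
In one round we would like to sample members of the group from $\lambda$ and replace them by blends. We cannot simply discard the atoms that are not absorbed, because they might carry almost all of the score. We therefore keep a \emph{residual} measure $\rho$, which records in an unbiased way the part of $\lambda$ that has not been absorbed yet. We sample from it at increasing rates, and we reduce the weights to compensate.

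Let $\psi(u,Z)\in[0,1]$ be the fraction of the copies of $u$ in $Z+u$ that are absorbed. Given $Z$, the learner can compute this for every atom $u$ without asking any further question.

\begin{algorithm}[h]
\caption{One Round}\label{alg:round}
\begin{algorithmic}
\REQUIRE a measure $\lambda$ on atoms (all blends are taken with respect to $\lambda$)
\STATE Set $\rho=\lambda$ and $\lambda'=0$
\FOR{$i=0,\dots,L-1$}
\FOR{$JT$ steps}
\STATE Draw a Poisson sample with intensity $2^i\rho/J$
\STATE For each sampled atom, ask whether a fresh individual from its cell is in the group
\STATE Let $Z$ be the multiset of atoms for which the answer is ``yes''
\STATE For each absorbed tuple of $Z$, take a blend, divide its weights by $2^i$, and add its intensity to $\lambda'$
\STATE For every atom $u$, multiply $\rho(u)$ by $1-\psi(u,Z)/J$
\ENDFOR
\ENDFOR
\RETURN $\lambda'$
\end{algorithmic}
\end{algorithm}

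Condition on the history before a step, and let $\rho$ and $\tilde\rho$ be the residuals before and after it. Then $Z$ is a Poisson sample with intensity $2^i\rho^+/J\le2^L\lambda$. Fact~\ref{f:mecke} gives $\E Z^{\rm abs}(u)=2^i\rho^+(u)\,\E\psi(u,Z)/J$. So for every function $f$ on atoms,
\begin{equation}\label{eq:unbiased}
\E\big[2^{-i}Z^{\rm abs}(f)\big]=\E\big[\rho^+(f)-\tilde\rho^+(f)\big].
\end{equation}
The next two lemmas follow from this identity and are proved in Appendix~\ref{app}. We write $\rho_{\rm end}$ for the final residual and $\lambda(c)$ for the total weight of $\lambda$.

\begin{lemma}[Weight and Size]\label{lem:size}
Let $\Sigma=(1+1/T)(|\lambda^+|+2JLm)$. Then
\[
\E\lambda'(c)\le\lambda^+(c),\qquad \E|\lambda'|\le\Sigma,\qquad \E|\rho_{\rm end}^+|\le2^{-L}\Sigma .
\]
In expectation, Algorithm~\ref{alg:round} asks at most $T2^L|\lambda|$ questions and receives at most $\Sigma+JLTm$ answers of ``yes''.
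\end{lemma}

Thus the total weight shrinks whenever $\lambda$ is impure. We also need to show that the total score survives. A bound in expectation is not enough, since the score could come to rest on atoms that are too rare to be sampled. We therefore track a part of the score whose second moment we can control.

\begin{definition}[Credit]
A \emph{credit function} is a function $y$ on atoms with $y(x,c)=0$ if $S(x)\le4\kappa$, and $0\le y(x,c)\le cS(x)$ otherwise.
\end{definition}
Credit is used only in the analysis. By \eqref{eq:score}, it is supported on cells with $p=1$, and $\lambda(y)\le3\lambda(c)$.

\begin{lemma}[Credit Is Nearly Conserved]\label{lem:credit}
Let $y$ be a credit function, and let $A=\lambda(y)$, $Q=\lambda(y^2)$ and $\eta=10^{-5}T^{-2}$. There are a credit function $y'$ and a number $R$, both determined by the run of Algorithm~\ref{alg:round}, such that
\begin{gather*}
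R-\rho_{\rm end}(y)-4\kappa\lambda'(c)\ \le\ \lambda'(y')\ \le\ R,\\
\E R=A,\qquad \Var R\le Q+2\eta A^2,\qquad \E\,\lambda'(y'^2)\le Q+\eta A^2 .
\end{gather*}
\end{lemma}
The last bound is the reason we require a blend to preserve the moment in \emph{every} outcome. It says that the second moment grows only additively from round to round.

\subsection{The Meta-Algorithm}
We now iterate Algorithm~\ref{alg:round}. A nonzero measure $\lambda$ on atoms defines a cohort: draw an atom $(x,c)$ with probability proportional to $c\lambda(x,c)$, and then draw an individual from the cell $x$. The purity of this cohort is $\lambda^+(c)/\lambda(c)$.

\begin{algorithm}[h]
\caption{Finding Candidate Cohorts}\label{alg:meta}
\begin{algorithmic}
\STATE Let $\lambda_0$ give mass $(J/r)\mu(x)$ to each atom $(x,1)$
\FOR{$t=1,\dots,T$}
\STATE Obtain $\lambda_t$ by running Algorithm~\ref{alg:round} on $\lambda_{t-1}$
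\STATE If $\lambda_t\ne0$, output its cohort $\nu_t$
\ENDFOR
\STATE Throughout, halt once there have been $P=200TN$ answers of ``yes'' or $q=\lceil100T2^L(J/r+TN)\rceil$ questions
\end{algorithmic}
\end{algorithm}

\begin{thm}[Learning a Pure Cohort]\label{thm:pure}
For every $\mu$ and every $(\gamma,\epsilon\gamma/500)$-separable group, Algorithm~\ref{alg:meta} asks $\Ot(m^2+m/r)$ questions and receives $\Ot(m)$ answers of ``yes''. Every cohort that it outputs satisfies $\nu_t\le e^{\Ot(d/m)}\mu$. With probability at least $0.9$, one of these cohorts has purity at least $1-\epsilon$.
\end{thm}
\begin{proof}
The bounds on questions and answers hold by the halting rule. A round absorbs at most $P$ tuples, and each blend has intensity at most $B\lambda_{t-1}$. So the marginal of $\lambda_t$ on cells is at most $(PB)^t(J/r)\mu$. All weights are at most $1$, and $\lambda_t(c)\ge2^{-LT}$ if $\lambda_t\ne0$. Hence $\nu_t\le(PB2^L)^T(J/r)\mu=e^{\Ot(d/m)}\mu$.

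For the last claim, consider the process without the halting rule. Since $|\lambda_0^+|\le J$, Lemma~\ref{lem:size} shows by induction that in round $t$,
\[
\E|\lambda_t|\le\E\Sigma\le(1+1/T)^t(J+2JLmt)\le N .
\]
So the expected numbers of ``yes'' answers and of questions are at most $P/100$ and $q/100$. The halting rule therefore applies with probability at most $0.02$. It remains to bound the probability of the event $\mathcal E$ that $\lambda_t^+(c)\le(1-\epsilon)\lambda_t(c)$ for all $1\le t\le T$.

\emph{Weight decays.} Let $W_t=\lambda_t(c)$, and let $\mathcal E_t$ be the event that this inequality holds in rounds $1,\dots,t$. Lemma~\ref{lem:size} gives $\E W_1\le J$ and $\E[W_{t+1}1_{\mathcal E_t}]\le(1-\epsilon)\E[W_t1_{\mathcal E_{t-1}}]$. Therefore
\begin{equation}\label{eq:decay}
\E[W_t1_{\mathcal E}]\le J(1-\epsilon)^{t-1}.
\end{equation}

\emph{Credit persists.} Let $y_0$ equal $\gamma$ on the atoms $(x,1)$ with $S(x)\ge\gamma$, and $0$ elsewhere. Applying Lemma~\ref{lem:credit} to $(\lambda_t,y_t)$ gives $y_{t+1}$ and $R_t$. Let $\rho_t$ be the final residual of that round, and put $A_t=\lambda_t(y_t)$ and $Q_t=\lambda_t(y_t^2)$. By \eqref{eq:score},
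\[
A_0\ge\gamma J/2\qquad\text{and}\qquad Q_0\le2A_0^2/J\le\eta A_0^2 .
\]
We claim that $\E A_t^2\le2A_0^2$ for all $t\le T$. Suppose this holds up to some $t<T$. For every $s\le t$, Lemma~\ref{lem:credit} then gives
\begin{equation}\label{eq:moments}
\E Q_s\le(2s+1)\eta A_0^2\le2T\eta A_0^2,\qquad \E(R_s-A_s)^2\le(2T+4)\eta A_0^2\le4T\eta A_0^2 .
\end{equation}
Since $0\le A_{s+1}\le R_s$ and $R_s$ has conditional mean $A_s$, we get $\E A_{t+1}^2\le(1+4T^2\eta)A_0^2\le2A_0^2$. This proves the claim, so \eqref{eq:moments} holds for all $s<T$.

The variables $R_t-A_t$ are martingale differences, so
\[
\E\Big|\sum_{t<T}(R_t-A_t)\Big|\le2T\sqrt\eta\,A_0\le0.007A_0 .
\]
By Cauchy--Schwarz, $\rho_t(y_t)\le(Q_t|\rho_t^+|)^{1/2}$. Also $\E|\rho_t^+|\le2^{-L}N\le1/T$. Hence
\[
\sum_{t<T}\E\rho_t(y_t)\le T\sqrt{2\eta}\,A_0\le0.005A_0 .
\]

\emph{Conclusion.} Sum the lower bound of Lemma~\ref{lem:credit} over the rounds and use $A_T\le3W_T$. This gives
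\[
A_0\le3W_T+4\kappa\sum_{t=1}^TW_t+\sum_{t<T}\rho_t(y_t)+\Big|\sum_{t<T}(R_t-A_t)\Big| .
\]
Multiply by $1_{\mathcal E}$ and take expectations. By \eqref{eq:decay}, the first term contributes at most $\gamma J/200\le0.01A_0$, and the second at most $4\kappa J/\epsilon\le0.016A_0$. So $\Pr[\mathcal E]\le0.04$, and the total failure probability is at most $0.06$.
\end{proof}

Mixing one pure cohort from each group gives our main result. From now on, $\Ot$ hides polynomial factors in $1/\beta$ and $\log(dK/(\gamma\delta\min_kr_k))$.\begin{thm}[Learning an $(\alpha,\beta)$ Proxy]\label{thm:main}
Let $\beta,\gamma,\delta\in(0,1)$ and let $1\le m\le d$ be an integer. Let $\mu$ be any distribution on $\R^d$, and suppose that every group is $(\gamma,\beta\gamma/2000)$-separable. There is a learner that
\begin{enumerate}
\item asks $\Ot(Km^2+m\sum_k1/r_k)$ questions and has information cost $\Ot(Km)$; and
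\item outputs a filter with yield at least $\exp(-\Ot(d/m))$.
\end{enumerate}
With probability at least $1-\delta$, the group composition of the cohort is within distance $\beta$ of $U$, and the filter is an $(\alpha^*+\beta,\beta)$ proxy.
\end{thm}
\begin{proof}
For each group, run Algorithm~\ref{alg:meta} independently $\lceil\log(2K/\delta)\rceil$ times with $\epsilon=\beta/4$. Estimate the purity of every candidate to within $\beta/8$ and keep the best candidate $\nu^k$. If there is no candidate, take $\nu^k=\mu$. By Hoeffding's inequality, $\Ot(K)$ further questions make all the estimates accurate with probability $1-\delta/2$. So with probability $1-\delta$, every $\nu^k$ has purity at least $1-\beta/2$. There are $\Ot(Km)$ answers of ``yes'' in total, which gives the bound on information cost.

Let $\nu=\frac1K\sum_k\nu^k$. By Theorem~\ref{thm:pure}, $\nu$ is the cohort of a filter with yield $\tau=\exp(-\Ot(d/m))$, and we may take $\tau\le1/2$. The composition of $\nu^k$ is within distance $\sqrt2\,\beta/2$ of the $k$th standard basis vector. So the composition $U'$ of $\nu$ is within $\beta$ of $U$, and $|U'_k-r_k|\le\alpha^*+\beta$. Among rejected individuals, the share of group $k$ differs from $r_k$ by $\frac\tau{1-\tau}|U_k'-r_k|\le\alpha^*+\beta$.
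\end{proof}

\section{Lower Bounds}
Throughout this section, $d\ge3$ and $\mu=N(0,I_d)$. Unless stated otherwise, there are two groups, and the first is $\{x:\langle w,x\rangle>\theta\}$ for a fixed $\theta$ and an unknown unit vector $w$. Its base rate is $r$. For a cohort $\nu$, write
\[
\Delta_w=\big|\nu\{x:\langle w,x\rangle>\theta\}-r\big| .
\]
Take $\theta=1$, so that $r\approx0.16$. After the features are divided by $5\sqrt d$, both groups are $(1/(50\sqrt d),0)$-separable, so Theorem~\ref{thm:main} applies. Any cohort within distance $0.1$ of balance has $\Delta_w\ge0.24$.

\subsection{The Exchange Rate Is Optimal}

\begin{thm}[What a Filter Must Contain]\label{thm:rate}
Consider a filter with yield at least $e^{-b}$, where $b>0$.
\begin{enumerate}
\item The filter alone determines the law of a random unit vector $\hat w$ such that $\E\langle w,\hat w\rangle^2\ge\Delta_w^4/(2b)$ for every $w$.
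\item If $w$ is uniform on the sphere and the filter is a function of a state $\Pi$ with $I(w;\Pi)\le a$, then
\[
\E\Delta_w\le\left(\frac{8(a+1)b}{d-2}\right)^{1/4}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
By Fact~\ref{f:tal}, write a member of the cohort as $G+u$ with $\E\|u\|^2\le2b$. The Kolmogorov distance from any law to $N(0,1)$ is at most the square root of the Wasserstein-$1$ distance, since the Gaussian density is below $1/2$. As $\langle w,G\rangle\sim N(0,1)$, we obtain
\begin{equation}\label{eq:transport}
\Delta_w^2\le\E_u|\langle w,u\rangle| .
\end{equation}
For the first part, reweight the law of $u$ by $\|u\|^2$ and set $\hat w=u/\|u\|$. Then $\E\langle w,\hat w\rangle^2=\E\langle w,u\rangle^2/\E\|u\|^2\ge\Delta_w^4/(2b)$. If $u=0$ almost surely, there is nothing to prove.

For the second part, write $w=H/\|H\|$, where $H\sim N(0,I)$ and $\|H\|$ is independent of $(w,\Pi)$. Apply Fact~\ref{f:tal} to the law of $H$ given $\Pi$. This gives
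\begin{equation}\label{eq:posterior}
H=H_0+v,\qquad H_0\sim N(0,I)\text{ given }\Pi,\qquad \E\|v\|^2\le2a .
\end{equation}
Take $(H_0,v)$ and $(G,u)$ to be independent given $\Pi$. Then
\[
\E\langle H,u\rangle^2\le2\E\langle H_0,u\rangle^2+2\E\langle v,u\rangle^2\le4b+8ab .
\]
Since $\E\|H\|^{-2}=1/(d-2)$, Cauchy--Schwarz gives $\E|\langle w,u\rangle|\le(8(a+1)b/(d-2))^{1/2}$. Now apply \eqref{eq:transport} and Jensen's inequality.
\end{proof}

A learner that achieves balance with constant probability therefore has $(a+1)\log(1/\tau)=\Omega(d)$, which matches Theorem~\ref{thm:main}. The same inequality shows that our learner cannot predict.

\begin{cor}[Balance Without Prediction]
Let $\theta=1$ and let $w$ be uniform on the sphere. Run the learner of Theorem~\ref{thm:main}, and let $f:\R^d\to[0,1]$ be any classifier computed from its state. Then
\[
\E\,\big|\Cov_{x\sim\mu}\big(f(x),1[\langle w,x\rangle>\theta]\big)\big|=\Ot\big((m/d)^{1/4}\big).
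\]
\end{cor}
\begin{proof}
View $f$ and $1-f$ as acceptance probabilities. One of these two filters has yield at least $1/2$. The absolute covariance equals its yield times its value of $\Delta_w$. Apply Theorem~\ref{thm:rate} with $b=\log2$ and $a=\Ot(m)$.
\end{proof}

\subsection{When the Savings Disappear}
Our learner selects members of a group who tend to lie far from its boundary. We now show that some such distortion is necessary. Let $P^*$ be the law of $\langle w,x\rangle$ in a balanced cohort with no within-group distortion. It is the equal mixture of $N(0,1)$ conditioned on $(\theta,\infty)$ and $N(0,1)$ conditioned on $(-\infty,\theta]$.

\begin{thm}[Distortion and Three Groups]\label{thm:sum}
Let $w$ be uniform on the sphere and let $I(w;\Pi)\le a$. Let $\nu$ be the cohort of a filter that is a function of $\Pi$ and has yield at least $e^{-b}$. Put $t=(a+b+1)/d$.
\begin{enumerate}
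\item For each $\theta\ne0$ there is $c_\theta>0$ with the following property. If $t\le c_\theta$, then the expected Kolmogorov distance between $P^*$ and the law of $\langle w,x\rangle$ under $\nu$ is at least $c_\theta$.
\item For every $\zeta>0$, $\ \E\,\nu\{x:|\langle w,x\rangle|\le\zeta\}\le9(\zeta+\sqrt t)$.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app}. To interpret the second part, cut $\langle w,x\rangle$ at $\pm1/100$. This defines three groups of constant mass, which are the classes of a multiclass linear classifier. Giving the middle group an expected share of even $1/4$ requires $a+b+1\ge d/3600$. In both parts, $\Omega(d)$ bits are needed unless the yield is $e^{-\Omega(d)}$.

\subsection{Discussion and Future Work}
For separable groups, the claim of \cite{ddkr} that balance need not involve prediction is true for every feature distribution, in the sense that far fewer than $d$ bits suffice. It has two costs. The cohort must be distorted within groups, and saving a factor of $b$ in information requires a yield exponentially small in $b$.

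Three questions remain. Can blends be found in time polynomial in $d$ and $1/\tau$? Can the number of questions be reduced from $\Ot(m^2)$ to $\Ot(m)$, perhaps with non-adaptive labels? And does the same exchange rate hold when membership is a noisy monotone function of a linear score?

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Blends preserve total weight, so $\lambda'(c)$ is the sum of $2^{-i}Z^{\rm abs}(c)$ over all steps. Summing \eqref{eq:unbiased} with $f=c$ gives $\E\lambda'(c)\le\lambda^+(c)$.

Next apply \eqref{eq:unbiased} with $f=1$. By Lemma~\ref{lem:left}, in a step with index $i$ we have, given the history,
\[
\E|\tilde\rho^+|\le|\rho^+|-2^{-i}\big(2^i|\rho^+|/J-m\big)=(1-1/J)|\rho^+|+2^{-i}m .
\]
For $i<L$, let $n_i$ be the value of $2^i\,\E|\rho^+|$ just before the steps with index $i$, and let $n_L=2^L\E|\rho_{\rm end}^+|$. Iterating the last display $JT$ times gives $n_{i+1}\le2e^{-T}n_i+2Jm$. Since $T\ge2$, we have $2e^{-T}\le1/(T+1)$. Therefore
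\[
\sum_{i=0}^Ln_i\le\frac{|\lambda^+|+2JLm}{1-2e^{-T}}\le\Sigma .
\]
This bounds $\E|\rho_{\rm end}^+|$. By \eqref{eq:unbiased}, the steps with index $i$ absorb at most $n_i$ atoms in expectation. Blends preserve length, so $\E|\lambda'|\le\Sigma$.

Each of the $JLT$ steps leaves at most $m$ unabsorbed atoms in expectation, which gives the bound on ``yes'' answers. Finally $\rho\le\lambda$ throughout, so the expected number of questions is at most $\sum_{i<L}JT\cdot2^i|\lambda|/J\le T2^L|\lambda|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:credit}]
Number the steps $s=1,\dots,n$, where $n=JLT$. Note that $n/J^2=\eta$. Let $Y_s=2^{-i}Z^{\rm abs}(y)$ be the credit absorbed in step $s$, and define
\[
R=\sum_sY_s+\rho_{\rm end}(y).
\]
Since $y$ is supported where $p=1$, we have $\rho^+(y)=\rho(y)$ and $\rho^+(y^2)=\rho(y^2)$.

\emph{Second moments.} Condition on the history before step $s$, and let $\iota=2^i\rho^+/J$. Using $Z^{\rm abs}(y)\le Z(y)$, then Fact~\ref{f:mecke}, and then $\psi\le1$,
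\begin{align*}
\E Y_s^2&\le4^{-i}\,\E\big[Z^{\rm abs}(y)Z(y)\big]
=4^{-i}\sum_u\iota(u)y(u)\,\E\big[\psi(u,Z)\,(Z(y)+y(u))\big]\\
&\le4^{-i}\iota(y)^2+4^{-i}\sum_u\iota(u)y(u)^2\,\E\psi(u,Z)\\
&\le(A/J)^2+\E\big[\rho(y^2)-\tilde\rho(y^2)\big].
\end{align*}
Summing over the steps gives
\begin{equation}\label{eq:Y2}
\sum_s\E Y_s^2\le Q+\eta A^2 .
\end{equation}
Let $D_s=\rho(y)-\tilde\rho(y)\in[0,A/J]$. Then $R-A=\sum_s(Y_s-D_s)$, and by \eqref{eq:unbiased} the summands are martingale differences. Since $Y_s,D_s\ge0$, we have $(Y_s-D_s)^2\le Y_s^2+(A/J)^2$. Hence $\E R=A$ and $\Var R\le Q+2\eta A^2$.

\emph{The new credit function.} Consider a tuple $(x_j,c_j)_j$ absorbed in a step with index $i$. Put
\[
Y=2^{-i}\sum_jy(x_j,c_j)\qquad\text{and}\qquad C=2^{-i}\sum_jc_j .
\]
Each of its atoms received the answer ``yes''. So $S(x_j)\ge0$ by \eqref{eq:score}, and therefore $y(x_j,c_j)\le c_jS(x_j)$. After the weights are divided by $2^i$, every outcome of the blend thus has total weight $C$ and total score at least $Y$. The atoms with $S\le4\kappa$ contribute at most $4\kappa C$ to this score. In each outcome we can therefore divide the amount $\max\{Y-4\kappa C,0\}$ among the atoms $(x,c)$ with $S(x)>4\kappa$, giving each at most $cS(x)$. The squares of the shares sum to at most $Y^2$.

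For each atom $u$, add up over all absorbed tuples the expected total share given to copies of $u$. Divide by $\lambda'(u)$, and call the result $y'(u)$. Set $y'(u)=0$ if $\lambda'(u)=0$. Thus $y'(u)$ is an average of admissible shares, so $y'$ is a credit function. Moreover
\[
\lambda'(y')=\sum_{\rm tuples}\max\{Y-4\kappa C,0\},\qquad \sum_{\rm tuples}Y=R-\rho_{\rm end}(y),\qquad\sum_{\rm tuples}C=\lambda'(c),
\]
which gives both bounds on $\lambda'(y')$. By Jensen's inequality, $\lambda'(y'^2)\le\sum_{\rm tuples}Y^2\le\sum_sY_s^2$. Now apply \eqref{eq:Y2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Given $\Pi$, let $x\sim\nu$ and $y=x+\sqrt t\,G$, and let $F$ be the Fisher information matrix of $y$. Comparing both laws with $N(0,I)$ gives
\[
h(x)\ge\tfrac d2\log2\pi+\tfrac12\E\|x\|^2-b,\qquad h(y)\le\tfrac d2\log2\pi+\tfrac12\big(\E\|x\|^2+td\big).
\]
By Fact~\ref{f:fisher}, $\tr F\le d+2b/t\le3d$ and $F\preceq I/t$. With $H=H_0+v$ as in \eqref{eq:posterior},
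\[
\E[H^\top FH]\le2\,\E\tr F+2\,\E\|v\|^2/t\le10d .
\]
Let $f$ be the density of $\langle w,y\rangle$ given $(\Pi,w)$, and let $\mathcal I=\int f'^2/f\le w^\top Fw$. Cauchy--Schwarz and $\E\|H\|^{-2}=1/(d-2)$ give
\begin{equation}\label{eq:fisher}
\E\sqrt{\mathcal I}\le\sqrt{10d/(d-2)}\le6 .
\end{equation}

For the first part, let $s>0$, $I_-=(\theta-s,\theta]$ and $I_+=(\theta,\theta+s]$. Write $f(I_\pm)$ for the mass that $f$ gives these intervals. Then
\[
\big|\sqrt{f(I_+)}-\sqrt{f(I_-)}\big|\le\big\|\sqrt{f(\cdot+s)}-\sqrt f\big\|_2\le s\,\big\|(\sqrt f)'\big\|_2=\tfrac s2\sqrt{\mathcal I},
\]
which has expectation at most $3s$. Since $\theta\ne0$, the density of $P^*$ jumps at $\theta$. So $|\sqrt{P^*(I_+)}-\sqrt{P^*(I_-)}|$ is of order $\sqrt s$ as $s\to0$. Fix $s=s(\theta)$ for which this quantity is at least $4s$.

Let $D$ be the Kolmogorov distance in the statement, and let $C_\theta$ bound the density of $P^*$. Gaussian smoothing does not increase Kolmogorov distance, and it moves $P^*$ by at most $C_\theta\sqrt t$. Hence $|f(I_\pm)-P^*(I_\pm)|\le2(D+C_\theta\sqrt t)$. By Jensen's inequality,
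\[
4s\le3s+2\sqrt{2\big(\E D+C_\theta\sqrt t\big)} .
\]
So $\E D\ge s^2/8-C_\theta\sqrt t$, which proves the first part.

For the second part, $\sup f\le\frac12\int|f'|\le\frac12\sqrt{\mathcal I}$. A standard Gaussian lies in $[-1,1]$ with probability at least $2/3$. Therefore
\[
\tfrac23\,\nu\{x:|\langle w,x\rangle|\le\zeta\}\le\Pr\big[|\langle w,y\rangle|\le\zeta+\sqrt t\ \big|\ \Pi,w\big]\le(\zeta+\sqrt t)\sqrt{\mathcal I}.
\]
Taking expectations and using \eqref{eq:fisher} completes the proof.
\end{proof}

\end{document}
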